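# The Minimax Cost of Uniform Local Variable Selection along Line Segments in Varying Coefficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local variable selection sets a spatially varying coefficient to exactly zero at some locations and estimates it at the others. Brooks, Zhu and Lu proposed local adaptive grouped regularization (LAGR) for this task and stated its oracle property for a fixed coefficient surface. We study how far such a guarantee can be made uniform. The model has a regular random design on the unit square, Gaussian errors, and coefficients in a known Sobolev ball of order $\alpha>1$. Whenever a coefficient vanishes on a segment of a given length, in any direction, its estimate at the midpoint must be zero with probability at least $1-e^{-t}$, where $1\le t\le n$. The minimax integrated squared error under this requirement is shown to be of order
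$$n^{-\alpha/(\alpha+1)}+(t/n)^{(4\alpha-2)/(4\alpha+1)},$$
up to an arbitrarily small change in the second exponent. For fixed $t$, selection therefore costs a power of $n$ when $\alpha<2$ and does not change the rate when $\alpha>2$. At the critical value $\alpha=2$ the rate is $n^{-2/3+o(1)}$. There, any method that meets the requirement using windows of radius $O(n^{-1/6})$, the windows of LAGR, has risk at least of order $n^{-7/12}$. The new exponent comes from point–line incidence geometry.

**Keywords:** incidence bounds, local variable selection, minimax lower bound, oracle property, Poincaré inequality, varying coefficient model

## 1. Introduction

A varying coefficient regression (VCR) model lets the effect of each covariate change with location (Hastie and Tibshirani, 1993). A covariate can then matter in one part of a spatial domain and be irrelevant in another. Global selection, which keeps or drops a covariate everywhere, has both oracle theory (Wang and Xia, 2009) and minimax theory (Klopp and Pensky, 2015). For local selection, Brooks, Zhu and Lu (2014) introduced LAGR, an adaptive group Lasso applied to a locally linear fit. Their oracle property says that, for a fixed twice differentiable surface and a fixed location in the plane, zero coefficients are dropped with probability tending to one while the others are estimated at rate $n^{-1/3}$. Other procedures for finding zero regions are due to Zhu, Fan and Kong (2014), Kong, Bondell and Wu (2015), and Yang et al. (2023). These works analyze particular procedures. They leave open how much accuracy any procedure must give up if false inclusions are controlled uniformly over the surfaces.

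In parametric regression, consistent selection makes the maximal scaled risk diverge (Yang, 2005; Leeb and Pötscher, 2008), although a fixed error probability costs only a constant factor. Integrated nonparametric risk can be more forgiving: Cai and Low (2005) show that it permits superefficiency at a given function without loss of the minimax rate. Local selection differs from both settings because it involves a continuum of overlapping null hypotheses.

We show that controlling false inclusion at *every* zero always costs a power of $n$ over a Sobolev ball, so the zeros must have some extent if the usual rate is to survive. We protect those that are midpoints of a null segment of fixed length. They include the points well inside a zero region of any shape, as well as points on straight null corridors and straight sign changes. The minimax risk under this requirement has a phase transition at smoothness two, the order assumed for LAGR.

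The proofs build on two results in incidence geometry. Consider $N$ points in the unit square, each lying on a line that stays at distance $w$ from all the other points. Cohen, Pohoata and Zakharov (2024) proved that $N\le w^{-3/2+o(1)}$; see also Dąbrowski, Goering and Orponen (2024) for related work on Nikodym sets. Pohoata (2026), extending a construction of Hunter et al. (2026), showed that $3/2$ is sharp. Our lower bound combines his configurations with the two-point reasoning of Yang and of Leeb and Pötscher.

The matching upper bound needs two further results, which are proved here. One is a Poincaré inequality, with sharp exponent, for a function that is small on many segments. The other is an estimator that lies within nearly parametric distance of every true member of a polynomially long list of convex hypotheses. We are not aware of an earlier version of the rate or of the inequality. The nearest analytic analogue we know is the sharp covering theorem for balls of Mukherjee (2026).

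Section 2 sets out the model and the selection requirement. Lower bounds are presented in Section 3 and a matching estimator in Section 4. Section 5 carries the lower bounds over to generalized linear regression, and Section 6 concludes. Proofs are in the appendices.

## 2. Varying Coefficient Regression

### 2.1. Model and Regularity Conditions

Let $\mathcal D=[0,1]^2$ and $n\ge2$. We observe independent, identically distributed triples $(s_i,X_i,Y_i)$, $i=1,\dots,n$, with $s_i\in\mathcal D$, $X_i\in\mathbb R^p$ and
$$Y_i=X_i^T\beta(s_i)+\xi_i .$$
The error $\xi_i\sim N(0,\sigma^2)$ is independent of $(s_i,X_i)$. Both $p$ and $\sigma>0$ are fixed. The following conditions are used.

- **(C.1)** The density of $s_i$ is bounded away from zero and infinity on $\mathcal D$.
- **(C.2)** $X_i$ is bounded, and the smallest eigenvalue of $E(X_iX_i^T\mid s_i=s)$ is bounded away from zero on $\mathcal D$.
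- **(C.3)** $\beta\in\mathcal B=\mathcal H^p$, where $\mathcal H=\{g:\|g\|_{H^\alpha}\le L\}$, $\alpha>1$ and $L>0$.

Here $\|g\|_{H^\alpha}$ is the least $L^2$-Sobolev norm of order $\alpha$ of an extension of $g$ to $\mathbb R^2$. Since $\alpha>1$, the coefficients are continuous and their zeros are well defined. For $\alpha=2$, (C.3) bounds the thin-plate bending energy, an integrated counterpart of the second-derivative condition of Brooks et al.

We write $\|\cdot\|_2$ for the $L^2(\mathcal D)$ norm. The risk of an estimator is
$$R(\hat\beta)=\sup_{\beta\in\mathcal B}E_\beta\|\hat\beta-\beta\|_2^2 .$$
Without any selection requirement, the minimax risk has order $n^{-\alpha/(\alpha+1)}$.

### 2.2. Uniform Selection Consistency

Fix $0<r\le1/4$, and let $\mathcal L$ be the set of closed segments of length $2r$ contained in $\mathcal D$. For $\eta\ge0$ define the compact set
$$N_\eta(g)=\Big\{\text{midpoints of segments }\ell\in\mathcal L\text{ with }\int_\ell g^2\le\eta\Big\}.$$
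The protected zeros of $\beta_j$ are the points of $N_0(\beta_j)$. An estimator is called *$t$-valid* if
$$P_\beta\{\hat\beta_j(s)\ne0\}\le e^{-t}\qquad\text{for all }\beta\in\mathcal B,\ j\le p,\ s\in N_0(\beta_j).\tag{1}$$
Letting $t\to\infty$ gives a uniform version, at these zeros, of Theorem 2 of Brooks et al.

Let $R_n(t)$ be the infimum of $R(\hat\beta)$ over $t$-valid estimators, and put
$$\theta=\frac{4\alpha-2}{4\alpha+1}.$$
Throughout, $1\le t\le n$ and $0<\epsilon<1/4$. Positive constants $c,C$ may depend on $p,\sigma,r,\epsilon$ and the constants in (C.1)–(C.3), but not on $n$, $t$ or $\beta$.

## 3. Lower Bounds for Local Variable Selection

### 3.1. Arbitrary Estimators

**Theorem 1 (Minimax lower bound).** *Under (C.1)–(C.3),*
$$R_n(t)\ge c\,\big\{n^{-\alpha/(\alpha+1)}+(t/n)^{\theta+\epsilon}\big\}.$$

The unfavorable surface is a sum of nearly $w^{-3/2}$ bumps of radius about $w$. Through each bump runs a line that misses all the others. Cutting a very narrow trench across that one bump creates a long null segment, and the data cannot reveal whether the trench is there. A valid estimator must therefore erase the bump with substantial probability, even if the bump itself is easy to detect.

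All surfaces in the proof are infinitely differentiable. Each null surface vanishes on a neighborhood of the segment, so the whole LAGR group, consisting of the coefficient and its gradient, is zero there.

### 3.2. LAGR and Other Local Estimators

Call an estimator *$h$-local* if the event $\{\hat\beta_j(s)=0\}$ is determined by the design and by the responses observed within distance $h$ of $s$. LAGR is $h$-local when its kernel window has radius at most $h$ and its tuning parameter is fixed or chosen from the data in that window.

**Theorem 2 (Local methods and isolated zeros).** *Assume (C.1)–(C.3).*

*(a) If $\hat\beta$ is $t$-valid and $h$-local, with $0<h\le1$, then*
$$R(\hat\beta)\ge c\min\big\{h^{-1}(t/n)^{1-1/(2\alpha)},\ (t/n)^{1-1/\alpha}\big\}.$$

*(b) If $\hat\beta$, local or not, satisfies (1) at every zero of every $\beta_j$, then $R(\hat\beta)\ge c\,(t/n)^{1-1/\alpha}$.*

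Take $\alpha=2$ and the bandwidth $h=O(n^{-1/6})$ of Brooks et al. By (a), no local choice of penalty makes LAGR $1$-valid with risk $o(n^{-7/12})$. By (b), no estimator protects all zeros uniformly with risk $o(n^{-1/2})$. These bounds concern uniform guarantees and do not contradict limit statements for a fixed surface. Theorems 1 and 2 are proved in Appendix A.

## 4. An Estimator Attaining the Bound

### 4.1. Pilot Estimation

An ordinary rate-optimal estimate need not be small enough along a null segment. The following pilot is much closer to each true null hypothesis than its overall error would suggest. Distances are in $L^2(\mathcal D)$.

**Theorem 3 (Proximity to all true convex hypotheses).** *Assume (C.1)–(C.3). Let $\mathcal C_1,\dots,\mathcal C_K\subset\mathcal B$ be nonempty, closed and convex, with weights $q_k>0$ summing to one. There are an event $\mathcal E$, determined by the design, with $P(\mathcal E^c)\le C/n$, and an estimator $\bar\beta\in\mathcal B$, equal to zero on $\mathcal E^c$, such that for all $\beta\in\mathcal B$ and $x>0$,*
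$$P_\beta\Big\{\mathcal E\text{ occurs and }\operatorname{dist}^2(\bar\beta,\mathcal C_k)>C\,\frac{1+x+\log(1/q_k)}{n}\text{ for some }k\text{ with }\beta\in\mathcal C_k\Big\}\le e^{-x}.$$
*The constant $C$ does not depend on the sets or on the weights.*

The construction adapts the fixed-point device of defensive forecasting (Vovk, Takemura and Shafer, 2005) and of internal regret minimization (Stoltz and Lugosi, 2007) to projections onto the hypotheses.

### 4.2. A Poincaré Inequality for Segments

The next result bounds the loss from erasing a function at the midpoints of all segments on which it is small.

**Theorem 4 (Poincaré inequality).** *Let $\alpha>1$. For all $0<\eta\le1$,*
$$c\,\eta^{\frac{4\alpha}{4\alpha+1}+\epsilon}\ \le\ \sup_{g\in\mathcal H}\int_{N_\eta(g)}g^2\ \le\ C\,\eta^{\frac{4\alpha}{4\alpha+1}-\epsilon}.$$

The bound $N\le w^{-3/2+o(1)}$ does not suffice for our proof, because $g$ may change sign. A segment can pass close to a point where $g$ is large while running along the zero set of $g$. We show that many incidences avoid the roots of the local polynomial approximations to $g$, and we treat nearly coincident segments by a dimension argument.

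If only finitely many directions were allowed, Fubini's theorem would give the upper bound $C\eta$. The loss in the exponent is thus due to the unknown direction.

### 4.3. Selection and Oracle Property

Let $\Delta_n=(t+\log n)/n$ and $\eta_n=C_*\Delta_n^{1-1/(2\alpha)}$, where $C_*$ is a sufficiently large constant. Let $\bar\beta$ be the pilot for a list of discretized null hypotheses and small balls, specified in Appendix B. Define
$$\hat\beta_j(s)=\bar\beta_j(s)\,\mathbf 1\{s\notin N_{\eta_n}(\bar\beta_j)\}.\tag{2}$$

**Theorem 5 (Attainability).** *Under (C.1)–(C.3), the estimator (2) has the following properties.*

*(a) For every $\beta\in\mathcal B$, with probability at least $1-e^{-t}$, $\hat\beta_j(s)=0$ simultaneously for all $j$ and all $s\in N_0(\beta_j)$.*

*(b) $R(\hat\beta)\le C\{n^{-\alpha/(\alpha+1)}+(t/n)^{\theta-\epsilon}\}$.*

*(c) Let $t=o(n)$ and fix $a>0$. With probability tending to one uniformly over $\mathcal B$, $\hat\beta_j(s)\ne0$ for all $j$ and $s$ with $|\beta_j(s)|\ge a$.*

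*(d) Let $\alpha>2$ and fix $\varrho>0$. The estimator can be modified so that (a) also covers all zeros with $\|\nabla\beta_j(s)\|\ge\varrho$, while (b) holds with a constant depending on $\varrho$.*

Part (d) covers curved sign changes with a nondegenerate gradient. Now let $t\to\infty$ with $t=o(n)$, and consider a location at which every zero coefficient is protected. By (a) and (c), the selected covariates there are the correct ones with probability tending to one. A locally linear refit on them then coincides with the oracle fit. The risk bound (b) is for (2) itself.

Comparing the exponents in Theorems 1 and 5 gives the phase transition.

**Corollary (Critical smoothness).** *Assume (C.1)–(C.3).*

1. *If $1<\alpha<2$ and $t=n^{o(1)}$, then $R_n(t)=n^{-\theta+o(1)}$, and $\theta<\alpha/(\alpha+1)$.*
2. *If $\alpha=2$, then $R_n(t)=n^{-2/3+o(1)}$ if and only if $t=n^{o(1)}$.*
3. *Let $\alpha>2$, $t=n^\tau$ and $\tau_*=(\alpha-2)/\{(\alpha+1)(4\alpha-2)\}$. Then $R_n(t)\asymp n^{-\alpha/(\alpha+1)}$ for $0\le\tau<\tau_*$, and $R_n(t)$ is larger by a power of $n$ for $\tau_*<\tau\le1$.*

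Theorems 3–5 are proved in Appendix B, using the lemmas in Appendix C.

## 5. Extension to Generalized Linear Regression

Suppose instead that, given the design, $Y_i$ has density $\exp\{y\vartheta_i-A(\vartheta_i)\}$ with respect to a fixed measure, where $\vartheta_i=X_i^T\beta(s_i)$ and $A$ is finite on $\mathbb R$. Logistic and Poisson regression are examples. Since $A''$ is bounded on bounded sets, the Kullback–Leibler divergence between the response laws at $\vartheta_i$ and $\vartheta_i'$ is at most $C(\vartheta_i-\vartheta_i')^2$. Appendix A uses the response distribution only through this bound. Hence Theorems 1 and 2 hold unchanged under (C.1)–(C.3). A matching upper bound is proved here only for the linear model.

## 6. Conclusions and Discussion

We have determined the exponent of the minimax risk for uniform local selection along segments. For $\alpha=2$ and fixed $t$, the results are as follows.

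| Zeros protected | Estimators allowed | Best risk |
|---|---|---|
| None | All | order $n^{-2/3}$ |
| Midpoints of null segments | All | $n^{-2/3+o(1)}$ |
| Midpoints of null segments | $O(n^{-1/6})$-local, including LAGR | at least $cn^{-7/12}$ |
| All zeros | All | at least $cn^{-1/2}$ |

Thus the usual rate can be kept up to a factor $n^{o(1)}$, but only by using responses from far outside the smoothing window.

The estimator uses $\alpha$, $L$, $\sigma$ and the constants in (C.1)–(C.2), and no efficient algorithm for it is claimed. The results are specific to Sobolev balls in two dimensions. We do not know whether the factor $n^{o(1)}$ at $\alpha=2$ can be removed. Theorem 1 remains a lower bound if all null arcs of bounded curvature are protected, but the sharp exponent for that family is open.

## Appendix A. Proofs of Theorems 1–2

Write $P_g$ for the law of the data when $\beta=(g,0,\dots,0)^T$. By (C.1)–(C.2),
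$$\mathrm{KL}(P_g,P_{g'})\le Cn\|g-g'\|_2^2 .$$
If only the design and the responses in a set $V$ are retained, the norm may be taken over $V$.

For any event $A$, $\mathrm{KL}(P,Q)\ge P(A)\log\{1/Q(A)\}-\log2$. Suppose that the divergence for the data determining $\{\hat\beta_1(s_0)=0\}$ is at most $t/20$. Since $t\ge1$,
$$P_{g'}\{\hat\beta_1(s_0)\ne0\}\le e^{-t}\quad\Longrightarrow\quad P_g\{\hat\beta_1(s_0)=0\}\ge1/4.\tag{A.1}$$

Let $\psi$ on $\mathbb R^2$ and $\chi$ on $\mathbb R$ be smooth functions with values in $[0,1]$, equal to one within distance $1$ of the origin and to zero beyond distance $2$. For $0<b\le w\le1$, points $u,s_0$, and a unit vector $\mathbf n$, define a trench
$$v(s)=a\,\psi\Big(\frac{s-u}{w}\Big)\chi\Big(\frac{\mathbf n^T(s-s_0)}{b}\Big),\qquad a^2=\frac{c_0b^{2\alpha-1}}{w}.\tag{A.2}$$
Its support has area at most $16wb$, and its derivatives of order $k$ are $O(ab^{-k})$. Interpolating between $L^2$ and $H^k$, for an integer $k\ge\alpha$, gives
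$$\|v\|_2^2\le Cc_0b^{2\alpha},\qquad\|v\|_{H^\alpha}^2\le Cc_0.\tag{A.3}$$
We always take $b^{2\alpha}\le t/n$. The constant $c_0\le1/4$ is chosen so small that all surfaces below lie in $\mathcal H$ and all divergences used in (A.1) are at most $t/20$.

### Proof of Theorem 1

Theorem 1.1 of Pohoata (2026) states that, for each $\epsilon'>0$ and all sufficiently large $N$, there are points $u_1,\dots,u_N\in[0,1]^2$ and lines $\ell_i\ni u_i$ with $\operatorname{dist}(u_k,\ell_i)\ge N^{-2/3-\epsilon'}$ for $k\ne i$.

Fix $1<\nu<3/2$. After rescaling, for every sufficiently small $w\le1/12$ there are $N=\lfloor w^{-\nu}\rfloor$ such pairs with $u_i\in[1/3,2/3]^2$ and
$$\operatorname{dist}(u_k,\ell_i)\ge6w\qquad(k\ne i).$$
Let $b=\min\{(t/n)^{1/(2\alpha)},b_0\}$, with $b_0$ a small constant. Define $w\ge b$ by $w^{2\alpha-1+\nu}=b^{2\alpha-1}$. With $a$ as in (A.2), put
$$g(s)=a\sum_{i=1}^N\psi\{(s-u_i)/w\}.\tag{A.4}$$
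The summands have disjoint supports, so interpolation gives $\|g\|_{H^\alpha}^2\le CNa^2w^{2-2\alpha}\le Cc_0$.

Let $\|s_0-u_i\|\le w$. Take $v$ from (A.2), with $u=u_i$ and $\mathbf n$ normal to $\ell_i$. The strip $|\mathbf n^T(s-s_0)|\le b$ lies within $2w$ of $\ell_i$, so it misses every bump except the $i$th. Hence $g'=g-v$ vanishes on the strip. As $s_0\in[1/4,3/4]^2$ and $r\le1/4$, we have $s_0\in N_0(g')$.

By (A.3) and (A.1), a $t$-valid estimator satisfies $P_g\{\hat\beta_1(s_0)=0\}\ge1/4$, whereas $g(s_0)=a$. Integrating over $s_0$,
$$R(\hat\beta)\ge cNa^2w^2\ge c\,w^{2\alpha}\ge c\,(t/n)^{(2\alpha-1)/(2\alpha-1+\nu)}.$$
The exponent decreases to $\theta$ as $\nu\uparrow3/2$.

The other term is the classical bound. It follows from Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to order $w^{-2}$ disjoint bumps of radius $w\asymp n^{-1/(2\alpha+2)}$ and height $cw^\alpha$. Changing one bump gives bounded divergence, and the resulting risk is at least $cw^{2\alpha}$. ∎

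### Proof of Theorem 2

Let $b=(t/n)^{1/(2\alpha)}$ and $s_0\in[1/4,3/4]^2$.

(a) Put $w=\max(h,b)$, and take $a$ and $v$ from (A.2) with $u=s_0$ and any $\mathbf n$. Let
$$g\equiv a,\qquad g'(s)=a\psi\{(s-s_0)/w\}-v(s).$$
Both are in $\mathcal H$, by (A.3) and the bounds $a^2\le a^2w^{2-2\alpha}\le c_0$. The surface $g'$ vanishes on a line through $s_0$, and $g-g'=v$ within distance $h$ of $s_0$. Thus (A.1) applies to an $h$-local estimator. Integrating over $s_0$ gives $R(\hat\beta)\ge ca^2$, which is the claim.

(b) Put $a^2=c_0b^{2\alpha-2}$, $g\equiv a$, and $g'(s)=a-a\psi\{(s-s_0)/b\}$. Then $g'(s_0)=0$, and $g-g'$ satisfies the bounds (A.3). Again $R(\hat\beta)\ge ca^2$. ∎

## Appendix B. Proofs of Theorems 3–5

Let $m=\lceil\alpha\rceil-1\ge1$. We use three standard facts.

**(S.1)** $\mathcal H$ is convex and compact in $C(\mathcal D)$, and its members are uniformly Hölder continuous. So are their gradients if $\alpha>2$. For $0<u\le1$, $\mathcal H$ has an $L^2$ net of radius $u$ with at most $\exp(Cu^{-2/\alpha})$ elements (Birman and Solomjak, 1967).

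**(S.2)** On a square $Q$ of side $w$,
$$\inf_{\deg P\le m}\ \sup_Q|g-P|^2\le Cw^{2\alpha-2}|g|_{\alpha,Q}^2 .$$
This is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding. The squared Sobolev–Slobodeckij seminorm on the right is the integral of a fixed nonnegative function over $Q$ or $Q\times Q$.

**(S.3)** For every segment $\ell\subset\mathcal D$,
$$\int_\ell v^2\le C\|v\|_2^{2-1/\alpha}\|v\|_{H^\alpha}^{1/\alpha}.$$
To see this, extend $v$ by an operator bounded on both $L^2$ and $H^\alpha$ (Stein, 1970, Chapter VI). On $\mathbb R^2$ the left side is at most $2\|v\|_2\|\nabla v\|_2$, and interpolation gives the bound.

### Proof of Theorem 3

Write $Z_i=(s_i,X_i)$, $g[Z_i]=X_i^Tg(s_i)$, and $n_1=\lfloor n/2\rfloor$. For $i\le n_1$ define
$$\langle g,g'\rangle_{(i)}=\frac1{n-i+1}\sum_{l=i}^ng[Z_l]\,g'[Z_l],\qquad\|g\|_*^2=\frac1n\sum_{l>n_1}g[Z_l]^2 .$$
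Then $\|g\|_*\le\|g\|_{(i)}$. Let $\mathcal E$ be the event of Lemma 1.

Let $\mathcal G_{i-1}$ be generated by the first $i-1$ observations and the empirical distribution of $Z_i,\dots,Z_n$. These $\sigma$-fields increase with $i$. Given $\mathcal G_{i-1}$, exchangeability shows that $Z_i$ follows that empirical distribution, and $\xi_i$ is an independent $N(0,\sigma^2)$ variable.

*Construction.* Start with $W_{0k}=q_k$. At step $i\le n_1$, choose $g_i\in\mathcal B$ and $g_{ik}\in\mathcal C_k$ so that each $g_{ik}$ is a $\|\cdot\|_{(i)}$-nearest point of $\mathcal C_k$ to $g_i$, and
$$\Big\|\sum_kW_{i-1,k}(g_{ik}-g_i)\Big\|_{(i)}=0.\tag{B.1}$$

Such a choice exists. The map $g\mapsto(g[Z_l])_{l\ge i}$ sends $\mathcal B$ and the $\mathcal C_k$ to compact convex Euclidean sets. The weighted average of the projections onto the images of the $\mathcal C_k$ maps the image of $\mathcal B$ continuously into itself, so Brouwer's theorem gives a fixed point.

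The admissible tuples lie in a compact metric space and have a closed graph as a function of the weights and design points. They therefore admit a Borel selection. Listing the remaining design points in lexicographic order makes the choice $\mathcal G_{i-1}$-measurable.

Put $v_{ik}=g_{ik}-g_i$ and $d_{ik}=\|v_{ik}\|_{(i)}$. With a constant $\lambda$ fixed below, update
$$U_{ik}=v_{ik}[Z_i]\,(Y_i-g_i[Z_i])-d_{ik}^2/2,\qquad W_{ik}=W_{i-1,k}\,e^{\lambda U_{ik}}.$$
Finally, set $\bar\beta=n_1^{-1}\sum_{i\le n_1}g_i$ on $\mathcal E$, and $\bar\beta=0$ otherwise.

*Analysis.* Let $\mu_{ik}=\langle v_{ik},\beta-g_i\rangle_{(i)}$, so that $E(U_{ik}\mid\mathcal G_{i-1})=\mu_{ik}-d_{ik}^2/2$. By (B.1), $\sum_kW_{i-1,k}\mu_{ik}=0$. If $\beta\in\mathcal C_k$, the variational inequality for a convex projection gives $\mu_{ik}\ge d_{ik}^2$.

The values $g[Z_i]$, $g\in\mathcal B$, are uniformly bounded. Hence
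$$|U_{ik}|\le C(1+|\xi_i|),\qquad U_{ik}^2\le C\,v_{ik}[Z_i]^2(1+|\xi_i|)^2+Cd_{ik}^2 .$$
It follows that $E(U_{ik}^2e^{|U_{ik}|}\mid\mathcal G_{i-1})\le C_0d_{ik}^2$ for a constant $C_0\ge1$. Take $\lambda=1/(4C_0)$. From $e^x\le1+x+x^2e^{|x|}$,
$$E(e^{\lambda U_{ik}}\mid\mathcal G_{i-1})\le1+\lambda\mu_{ik}\quad\text{for all }k,$$
$$E(e^{-\lambda U_{ik}}\mid\mathcal G_{i-1})\le e^{-\lambda d_{ik}^2/4}\quad\text{if }\beta\in\mathcal C_k.$$

Thus $\sum_kW_{ik}$ is a supermartingale. So is
$$W'_{ik}=q_k\exp\Big\{\lambda\sum_{l\le i}(d_{lk}^2/4-U_{lk})\Big\}$$
whenever $\beta\in\mathcal C_k$. Since $\sqrt{WW'}\le(W+W')/2$,
$$E\sum_{k:\,\beta\in\mathcal C_k}q_k\exp\Big(\frac\lambda8\sum_{i\le n_1}d_{ik}^2\Big)\le1 .$$
By Markov's inequality, with probability at least $1-e^{-x}$ every such $k$ satisfies
$$\sum_id_{ik}^2\le(8/\lambda)\{x+\log(1/q_k)\}.$$
The average $\bar g_k=n_1^{-1}\sum_ig_{ik}$ lies in $\mathcal C_k$. On $\mathcal E$, Lemma 1 and convexity give
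$$\|\bar\beta-\bar g_k\|_2^2\le C\big(\|\bar\beta-\bar g_k\|_*^2+n^{-1}\big)\le\frac Cn\Big(1+\sum_id_{ik}^2\Big).$$
This proves the theorem. ∎

### Proof of Theorem 4

*Lower bound.* Use (A.4) with $b=\min\{\eta^{1/(2\alpha-1)},b_0\}$. If $\|s_0-u_i\|\le w$, the segment centered at $s_0$ and parallel to $\ell_i$ meets only one bump. On it, $\int g^2\le4wa^2\le\eta$. Therefore
$$\int_{N_\eta(g)}g^2\ge cNa^2w^2\ge c\,\eta^{2\alpha/(2\alpha-1+\nu)} .$$
Take $\nu$ close to $3/2$.

*Notation for the upper bound.* A triple $\omega=(x,y,z)$ represents the point $(x,y)$ together with the line $\ell_\omega(x')=y+z(x'-x)$. The vertical offset of the line of $\omega'$ from the point of $\omega$ is
$$D(\omega,\omega')=\ell_{\omega'}(x)-y.$$
Let $\Omega=[-1,1]^3$. A *box* is a set $\Phi(\Omega)$, where
$$\Phi(x,y,z)=(x_0+ux,\ y_0+z_0ux+uvy,\ z_0+vz),\qquad u,v>0.$$
Its center is $(x_0,y_0,z_0)$ and its *height* is $uv$. These maps are closed under composition, and heights multiply. Also
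$$D(\Phi\omega,\Phi\omega')=uv\,D(\omega,\omega').$$
In particular, $|D|$ is at most four times the height on any box.

Fix $0<\kappa\le1/(4m)$, let $\gamma=3/2+\kappa$, and take $\delta_0$ from Lemma 2. Let $0<\rho\le1$ and $w=4\rho/\delta_0$. Extend $g\in\mathcal H$ to $\mathbb R^2$ with norm at most $L$.

*Step 1: reduction to a slab.* By exchanging the coordinates, it suffices to treat segments with slope in $[-1,1]$. Splitting $[0,1]$ into boundedly many intervals, we may assume that the first coordinates of their midpoints lie in a closed interval $I$ of length at most $r/\sqrt2$.

Let $U$ be the resulting compact set of midpoints. For $(x,y)\in U$, let $z(x,y)$ be the smallest admissible slope, which is a Borel function. If $\omega=(x,y,z(x,y))$, the graph of $\ell_\omega$ over $I$ is part of the corresponding segment. Hence
$$\int_Ig(x',\ell_\omega(x'))^2\,dx'\le\eta.\tag{B.2}$$

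*Step 2: polynomial approximation.* Let $P_{x,y}$ be the best uniform approximation of degree at most $m$ to $d\mapsto g(x,y+d)$ on $[-w,w]$, and let $e(x,y)$ be its error. The best approximation is unique, and both it and $e$ depend continuously on $(x,y)$.

Apply (S.2) on the square of side $2w$ centered at $(x,y)$ and integrate over the center. This gives $\int e^2\le C\rho^{2\alpha}$. Put
$$\Lambda=4^{m+1}\rho^{-m\kappa},\qquad G=\{(x,y)\in U:|g(x,y)|>\Lambda e(x,y)\}.$$
Then
$$\int_{U\setminus G}g^2\le C\rho^{2\alpha-2m\kappa}.\tag{B.3}$$

*Step 3: a box of nearly maximal density.* This rescaling follows Cohen, Pohoata and Zakharov. Let $\pi$ be the image of $g^2\mathbf 1_G\,dx\,dy$ under $(x,y)\mapsto(x,y,z(x,y))$. It is supported in $\Omega$, and we may assume it is nonzero.

Let $S$ be the supremum of $\pi(B)/\operatorname{height}(B)^\gamma$ over boxes of height at least $\rho$. Then $\pi(\Omega)\le S<\infty$. Choose such a box $B_0=\Phi(\Omega)$, of height $H$, with $\pi(B_0)\ge SH^\gamma/2$. It follows that $\rho\le H\le2$ and
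$$\int_Gg^2=\pi(\Omega)\le2H^{-\gamma}\pi(B_0).\tag{B.4}$$
Put $\delta=\rho/H$, and let $\Gamma$ be the set of triples $(x,y,z(x,y))\in B_0$ with $(x,y)\in G$. We claim that
$$\int_Gg^2\le C\rho^{1-\gamma}\eta.\tag{B.5}$$

*Case $\delta>\delta_0$.* For $\omega,\omega'\in\Gamma$ we have $|D(\omega,\omega')|\le4H\le w$.

Consider the functions on $\Gamma$ that are polynomials of degree at most $m$ in the slope and intercept of the line. They form a space of bounded functions, of dimension $M\le(m+1)(m+2)/2$. Choose $\omega_1,\dots,\omega_M\in\Gamma$ at which the evaluation determinant of a basis is at least half its supremum in absolute value. By Cramer's rule, every $F$ in the space satisfies
$$\sup_\Gamma|F|\le2\sum_k|F(\omega_k)|.$$

For $\omega=(x,y,z)\in\Gamma$, apply this to $F(\omega')=P_{x,y}(D(\omega,\omega'))$ and evaluate at $\omega'=\omega$. We obtain
$$|g(x,y)|\le2\sum_{k=1}^M|g(x,\ell_{\omega_k}(x))|+(2M+1)e(x,y).$$
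Since $\Lambda\ge4^{m+1}\ge2(2M+1)$, the last term is at most $|g(x,y)|/2$.

The vertical sections of the planar projection of $B_0$ have length at most $2H$. Squaring, integrating and using (B.2) therefore gives $\pi(B_0)\le CH\eta$. With (B.4) and $H\ge\rho$, this proves (B.5).

*Case $\delta\le\delta_0$.* Restrict $\pi$ to $B_0$, normalize it, and pull it back by $\Phi$. By the choice of $B_0$, the resulting probability measure gives mass at most $2\operatorname{height}(B)^\gamma$ to every box $B$ of height at least $\delta$.

Apply Lemma 2, taking for $\phi_1,\dots,\phi_m$ the ordered real parts of the roots of $P_{x,y}$, divided by $H$. Use zeros to fill the list if the degree is less than $m$. Note that $P_{x,y}\ne0$ on $G$.

By Fubini's theorem there are $\omega'\in\Gamma$ and $A\subset\Gamma$, with $\pi(A)\ge\delta^{1+\kappa}\pi(B_0)$, such that the following holds. For each $\omega=(x,y,z)\in A$, the offset $d=D(\omega,\omega')$ satisfies
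$$|d|\le\rho,\qquad|d-\zeta|\ge\delta^\kappa\rho\quad\text{for every complex root }\zeta\text{ of }P_{x,y}.$$
Each root then has $|\zeta|\le|d-\zeta|+\rho\le2\delta^{-\kappa}|d-\zeta|$. Factoring the polynomial gives
$$|P_{x,y}(d)|\ge(\delta^\kappa/2)^m|P_{x,y}(0)|.$$
Since $\delta\ge\rho/2$, we have $\Lambda\ge4(2/\delta^\kappa)^m$. Consequently
$$|g(x,\ell_{\omega'}(x))|\ge(\delta^\kappa/2)^m|g(x,y)|-2e(x,y)\ge\tfrac12(\delta^\kappa/2)^m|g(x,y)|.$$

The points of $A$ lie within vertical distance $\rho$ of $\ell_{\omega'}$. So (B.2) gives $\pi(A)\le C\delta^{-2m\kappa}\rho\eta$. By (B.4),
$$\int_Gg^2\le C(\delta/\rho)^\gamma\,\delta^{-1-\kappa-2m\kappa}\rho\eta=C\rho^{1-\gamma}\delta^{1/2-2m\kappa}\eta .$$
As $2m\kappa\le1/2$, this proves (B.5).

*Step 4: conclusion.* By (B.3) and (B.5),
$$\int_{N_\eta(g)}g^2\le C\big(\rho^{2\alpha-2m\kappa}+\rho^{-1/2-\kappa}\eta\big).$$
Take $\rho=\eta^{2/(4\alpha+1)}$, with $\kappa$ small in terms of $\epsilon$. ∎

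### Proof of Theorem 5

By uniform Hölder continuity, there is a set $\mathcal L_n\subset\mathcal L$ of at most $n^C$ segments with the following property. Each $\ell\in\mathcal L$ has a neighbor $\ell'\in\mathcal L_n$ such that
$$\big|\,\|g\|_{L^2(\ell)}-\|g\|_{L^2(\ell')}\big|\le n^{-1/2}\qquad\text{for all }g\in\mathcal H.$$
Apply Theorem 3 to two lists, each sharing total weight $1/2$ equally among its members.

- The first list consists of the sets $\mathcal C_{j,\ell'}=\{g\in\mathcal B:\|g_j\|_{L^2(\ell')}\le n^{-1/2}\}$, for $j\le p$ and $\ell'\in\mathcal L_n$. Here $\log(1/q_k)\le C\log n$.
- The second is a cover of $\mathcal B$ by closed $L^2$ balls of radius $u_n=n^{-\alpha/(2\alpha+2)}$, intersected with $\mathcal B$. By (S.1), it can be chosen with $\log(1/q_k)\le Cnu_n^2$.

(a) On $\mathcal E^c$ the estimator is zero. Work on $\mathcal E$, outside the exceptional event of Theorem 3 with $x=t$. If $\beta_j$ vanishes on $\ell$, then $\beta\in\mathcal C_{j,\ell'}$. Hence some $g\in\mathcal C_{j,\ell'}$ has $\|\bar\beta-g\|_2^2\le C\Delta_n$. By (S.3),
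$$\|\bar\beta_j\|_{L^2(\ell)}\le2n^{-1/2}+C\Delta_n^{1/2-1/(4\alpha)}\le\eta_n^{1/2}$$
when $C_*$ is large enough. So $N_0(\beta_j)\subset N_{\eta_n}(\bar\beta_j)$ for every $j$.

(b) Apply Theorem 3 to a ball containing $\beta$ and integrate the tail bound. Since $P(\mathcal E^c)\le C/n$, this gives $E\|\bar\beta-\beta\|_2^2\le Cu_n^2$. Because $\bar\beta\in\mathcal B$, Theorem 4 gives the deterministic bound
$$\|\hat\beta-\bar\beta\|_2^2=\sum_j\int_{N_{\eta_n}(\bar\beta_j)}\bar\beta_j^2\le C\Delta_n^{\theta-\epsilon/2}.$$
The bound is trivial if $\eta_n>1$. Finally, $\Delta_n^{\theta-\epsilon/2}\le C(t/n)^{\theta-\epsilon}$, as one sees by treating $t\ge\log n$ and $t<\log n$ separately.

(c) By equicontinuity of $\mathcal H$, convergence in $L^2$ implies uniform convergence. Thus $\|\bar\beta-\beta\|_\infty<a/2$ with probability tending to one, uniformly over $\mathcal B$.

By equicontinuity again, $|\bar\beta_j(s)|\ge a/2$ forces $\int_\ell\bar\beta_j^2\ge c(a)>0$ on every segment $\ell\in\mathcal L$ centered at $s$. Since $\eta_n\to0$, no such $s$ is erased once $n$ is large.

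(d) We may assume that $\Delta_n$ is below a small constant, since otherwise the zero estimator suffices. Choose a grid of at most $n^C$ points such that, for all members of $\mathcal H$, the value and gradient change by at most $n^{-1/2}$ on moving to the nearest grid point. Add to the first list the nonempty sets
$$\{g\in\mathcal B:|g_j(s')|\le n^{-1/2},\ \partial_{\mathbf e}g_j(s')\ge\varrho/2\},$$
where $s'$ is a grid point and $\mathbf e$ is a signed coordinate direction. Every zero with $\|\nabla\beta_j(s)\|\ge\varrho$ places $\beta$ in one of these sets, with $s'$ nearest to $s$.

For $v\in\mathcal H-\mathcal H$ and $\alpha>2$, the Gagliardo–Nirenberg inequalities give
$$\|v\|_\infty\le C\|v\|_2^{1-1/\alpha},\qquad\|\nabla v\|_\infty\le C\|v\|_2^{1-2/\alpha}.$$
On the event used in (a), all these zeros therefore lie in
$$T_j=\{s:|\bar\beta_j(s)|\le u,\ \|\nabla\bar\beta_j(s)\|\ge\varrho/4\},\qquad u=C\Delta_n^{(\alpha-1)/(2\alpha)}.$$
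Set $\hat\beta_j=0$ on $T_j$ as well.

The gradients are equicontinuous. So $\mathcal D$ splits into boundedly many squares such that, on each square meeting $T_j$, one partial derivative of $\bar\beta_j$ has modulus at least $\varrho/8$ throughout. By Fubini's theorem, $T_j$ has area at most $Cu$. The additional squared error is thus at most $Cu^3\le C\Delta_n^\theta$, because $3(\alpha-1)/(2\alpha)\ge\theta$ for $\alpha\ge2$. ∎

## Appendix C. Lemmas

**Lemma 1.** *Under (C.1)–(C.3), there is an event $\mathcal E$, determined by the design, with $P(\mathcal E^c)\le C/n$, on which*
$$\|v\|_2^2\le C(\|v\|_*^2+n^{-1})\qquad\text{for all }v\in\mathcal B-\mathcal B.$$

*Proof.* Divide $\mathcal D$ into squares $Q$ of side $w=1/\lceil n^{1/(2\alpha)}\rceil$. Let $\varphi_Q(s)$ list the monomials of degree at most $m$ in the coordinates that rescale $Q$ to the unit square. Consider
$$\frac1{nw^2}\sum_{l>n_1}\mathbf 1\{s_l\in Q\}\,\{\varphi_Q(s_l)\otimes X_l\}\{\varphi_Q(s_l)\otimes X_l\}^T .$$
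By (C.1)–(C.2), its expectation has smallest eigenvalue at least $2c$. Let $\mathcal E$ be the event that all these matrices have smallest eigenvalue at least $c$ and that each square contains at most $Cnw^2$ observations. Bernstein's inequality, applied to each entry and each count, gives
$$P(\mathcal E^c)\le Cw^{-2}e^{-cnw^2}\le C/n,$$
because $\alpha>1$.

By (S.2), $v$ has a piecewise polynomial approximation $P$ with
$$\sum_Qw^2\sup_Q\|v-P\|^2\le Cw^{2\alpha}\le C/n.$$
On $\mathcal E$, therefore, $\|v-P\|_2^2+\|v-P\|_*^2\le C/n$ and $\|P\|_2\le C\|P\|_*$. The triangle inequality finishes the proof. ∎

The last lemma uses the notation $\Omega$, $D$ and boxes from the proof of Theorem 4. It rests on the following case of Theorem 1.9 of Cohen, Pohoata and Zakharov (2024).

> Let $3/2<\gamma\le2$ and $\epsilon'>0$. There is $\eta'>0$ such that the following holds for all sufficiently small $\delta$. Suppose that $\mathbf X\subset\Omega$ is $\delta$-separated, and that $|\mathbf X\cap B|\le\delta^{-\eta'}(uv)^\gamma|\mathbf X|$ for every box $B$ centered in $\Omega$ with $u,v\le1$ and $uv\ge\delta$. Then at least $\delta^{1+\epsilon'}|\mathbf X|^2$ ordered pairs from $\mathbf X$ satisfy $|D|\le\delta$.

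Their smoothed count gives weight at most one to pairs at Euclidean point–line distance at most $0.6\delta$, and weight zero to all others. Since the slopes lie in $[-1,1]$, the counted pairs have $|D|\le\delta$.

**Lemma 2 (Incidences avoiding prescribed offsets).** *Let $0<\kappa\le1/2$, $\gamma=3/2+\kappa$ and $m\ge1$. There is $\delta_0\in(0,1)$ such that the following holds for $\delta\le\delta_0$. Let $\pi$ be a probability measure on $\Omega$ with $\pi(B)\le2\operatorname{height}(B)^\gamma$ for every box of height at least $\delta$. Then, for any Borel functions $\phi_1,\dots,\phi_m:\Omega\to\mathbb R$,*
$$(\pi\otimes\pi)\big\{(\omega,\omega'):|D(\omega,\omega')|\le\delta,\ \min_k|D(\omega,\omega')-\phi_k(\omega)|\ge\delta^{1+\kappa}\big\}\ge\delta^{1+\kappa}.$$

*Proof. Many incidences.* Divide $\Omega$ into cubes of side $\delta'=1/\lceil4/\delta\rceil\in[\delta/5,\delta/4]$. Cubes of mass below $\delta'^3/16$ carry total mass at most $1/2$. By dyadic pigeonholing, there is $q$ such that the centers $\mathbf X$ of the cubes with mass in $[q,2q)$ satisfy $q|\mathbf X|\ge c/\log(1/\delta)$.

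Let $B$ be a box centered in $\Omega$, with $u,v\le1$ and $uv\ge\delta'$. The cubes centered in $B$ lie in the concentric box with parameters $(3u,3v)$, whose height is at least $\delta$. Hence
$$|\mathbf X\cap B|\le C\log(1/\delta)\,(uv)^\gamma|\mathbf X|.$$

Apply the quoted theorem at scale $\delta'$, with $\epsilon'=\kappa/8$. Moving two centers within their cubes changes $D$ by at most $3\delta'$. Thus, for small $\delta$,
$$(\pi\otimes\pi)\{|D|\le\delta\}\ge\delta'^{\,1+\kappa/8}q^2|\mathbf X|^2\ge\delta^{1+\kappa/4}.\tag{L.1}$$

*Few incidences near a prescribed offset.* We show that, for each Borel function $\phi$,
$$(\pi\otimes\pi)\{|D|\le\delta,\ |D-\phi(\omega)|\le\delta^{1+\kappa}\}\le C\delta^{1+\kappa/2}.\tag{L.2}$$
The argument is a form of the high–low estimate, which goes back to Roth; see Theorem 1.7 of Cohen, Pohoata and Zakharov.

On the event in (L.2) we have $|\phi|\le2\delta$, so we may truncate $\phi$ to that range. Under $\pi$, let $\mu$ be the law of $(x,y+\phi(\omega))$, and let $\nu$ be the law of the slope and intercept $(z,y-zx)$.

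The preimage in $\Omega$ of a square of side $\rho\ge\delta$ lies in a box with $(u,v)=(3\rho,2)$ in the first case, and with $(u,v)=(2,\rho)$ in the second. So both measures give a square of any side $\rho$ mass at most
$$M(\rho)=C\max(\rho,\delta)^\gamma.$$

Let $\lambda$ be a signed measure with $|\lambda|\le\mu$ or $|\lambda|\le\nu$, and let $Q$ be any square of side $T\ge1$. Then
$$\int_Q|\hat\lambda|^2\le CT^2M(1/T).\tag{L.3}$$
To see this, majorize $\mathbf 1_Q$ by a nonnegative Fejér-type function whose Fourier transform is $O(T^2)$ and is supported in the centered square of side $1/T$. Then expand $|\hat\lambda|^2$ as a double integral.

With $\chi$ as in Appendix A, define
$$F_\tau(z)=\chi(z)\int e^{i\tau(y-zx)}d\mu(x,y),\qquad J(\tau)=\int F_\tau(z)e^{-i\tau b}\,d\nu(z,b).$$
Then $J$ is the characteristic function of $\phi(\omega)-D(\omega,\omega')$ under $\pi\otimes\pi$. By Fourier inversion,
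$$|J(\tau)|\le C\int|\hat F_\tau(\zeta)|\,|\hat\nu(-\zeta,\tau)|\,d\zeta .$$

On $[-2,2]\times[T,2T]$, the map $(z,\tau)\mapsto(\tau z,-\tau)$ is injective and has Jacobian at least $T$ in modulus. Its image lies in boundedly many squares of side $T$. Applying (L.3) to $\mu$ and to $x\,d\mu$ gives
$$\int_T^{2T}\!\!\int\big(|F_\tau|^2+T^{-2}|F_\tau'|^2\big)\,dz\,d\tau\le CT\,M(1/T).$$
Summing (L.3) over a row of squares gives
$$\int_T^{2T}\!\!\int\frac{|\hat\nu(-\zeta,\tau)|^2}{1+\zeta^2/T^2}\,d\zeta\,d\tau\le CT^2M(1/T).$$
By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int_T^{2T}|J(\tau)|\,d\tau\le CT^{3/2}M(1/T).$$

Put $\delta_1=\delta^{1+\kappa}$. Esseen's concentration inequality bounds the left side of (L.2) by $C\delta_1\int_{|\tau|\le1/\delta_1}|J(\tau)|\,d\tau$. Summing over dyadic $T\ge1$, this is at most
$$C\delta_1\Big(1+\sum_{T\le1/\delta}T^{-\kappa}+\delta^\gamma\delta_1^{-3/2}\Big)\le C\delta^{1+\kappa/2}.$$
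This proves (L.2).

By (L.1) and (L.2), the probability in the lemma is at least $\delta^{1+\kappa/4}-Cm\,\delta^{1+\kappa/2}$. This exceeds $\delta^{1+\kappa}$ for all sufficiently small $\delta$. ∎
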